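# Graph Bandit Learning without Planning: Optimal Hill Climbing under Side-Observations and Switching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the graph bandit problem of Gong and Zhang, an agent walks on a constraint graph and receives random side-observations through a second graph. Their algorithms plan with shortest paths and a linear program, and they attribute the failure of the myopic benchmark Local UCB to lack of foresight. We ask whether foresight is needed at all, and show that it is not. First, we identify side-observations as the cause of permanent traps: on a tree, Local UCB has almost surely logarithmic regret on every instance if and only if no internal node can be observed from another node. Second, we design a hill-climbing algorithm that works for every pair of graphs. It knows neither graph, stores three numbers per node, and solves no path problem or linear program. Its regret is at most $(C^*+o(1))\log T$, where $C^*$ is the exact lower-bound constant for an agent that knows the feedback probabilities and moves freely. Its worst-case regret is $\mathcal O(\sqrt{\alpha^*T\log(NT)}+N^4\log(NT))$, where $N$ is the number of nodes and $\alpha^*$ is the effective independence number of the feedback graph.

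## 1 Introduction

A mobile learner can reach only some actions from where it stands, and it may see the rewards of actions it has not taken. Gong and Zhang (2025) model this with a constraint graph $G_c$ and a probabilistic feedback graph $G_r$ on the same nodes. Their graph-agnostic algorithms pick a target and travel to it along a shortest path. Their graph-aware algorithm also solves a linear program (LP) built from the feedback probabilities.

To justify this machinery, they compare it with *Local UCB*, which steps to the neighbor with the largest upper confidence bound. In their experiments it gets stuck at local maxima. This raises a natural question. *What traps a myopic agent, and how much regret must an agent pay for having no map and no plan?*

The answer lies in how the two graphs interact. A poor node can be crossed only while its confidence bound is high. If it is observed from elsewhere, its bound falls without a visit and it becomes a wall. Yet an optimal learner must use side-observations, and must sometimes visit a poor node only for the view. We reconcile these demands by separating the numbers that guide movement from the numbers that value information.

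**Contributions.** We give a condition on the two graphs under which Local UCB is never permanently trapped, and a condition under which no tuning saves it. On trees the conditions are complementary (Theorem 3.1).

Our main result is an algorithm, PriceClimb, which explores by stepping to the highest neighboring node and lowering the nodes that disappoint it. It attains the exact instance-optimal constant and a near-minimax rate simultaneously (Theorem 3.2). It stores no edges and no feedback probabilities. It therefore matches the value of an LP with about $N^2$ coefficients while keeping $\mathcal O(N)$ numbers. To our knowledge, this is new even without switching constraints.

### Related Work

Zhang, Johansson, and Li (2022) study bandits on a constraint graph without side-observations. They also plan shortest paths and report that Local UCB gets stuck. Chakraborty et al. (2026) avoid planning on dynamic graphs through random-walk exploration followed by commitment, without aiming at optimal gap dependence. Our movement rule resembles node counting in real-time search, whose cover time can be exponential (see Koenig 2010). Our agent differs in being allowed to stay where it is.

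For unconstrained play with side-observations, LP lower bounds appear in Buccapatnam, Eryilmaz, and Shroff (2014) and Wu, György, and Szepesvári (2015). The latter treat asymptotic and minimax regret with separate algorithms. Marinov, Mohri, and Zimmert (2022) obtain quasi-optimal finite-time and asymptotic guarantees by solving a sequence of LPs. Closest to our feedback model, Li et al. (2020) come within a factor of four of the lower bound, given known probabilities and a unique LP solution.

Exact constants are known for general structured problems. They are obtained by solving an estimated allocation problem (Dong and Ma 2023), or by saddle-point iterations on a known structure (Degenne, Shao, and Koolen 2020). These methods hold a model of what each action reveals, and may choose any action in any round.

We borrow several ideas. Testing, committing and otherwise falling back follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). Charging cost to feasible dual prices is standard in online algorithms (Buchbinder and Naor 2009). We also use the KL confidence bound of Garivier and Cappé (2011) and the layering argument of Lykouris, Tardos, and Wali (2020).

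## 2 Problem Formulation

Let $G_c$ be a connected undirected graph on a set $V$ of $N\ge2$ nodes. Write $\mathcal N_v$ for the neighborhood of $v$, including $v$. In round $t$ the agent chooses $s_t\in\mathcal N_{s_{t-1}}$. For each node $w$, independently with probability $p_{s_tw}$, it sees a fresh sample of the reward of $w$. We assume $p_{vv}=1$, so the agent sees the reward it collects. The graph $G_r$ consists of the pairs with $p_{vw}>0$. We say that $v$ *watches* $w$ if $v\ne w$ and $p_{vw}>0$.

Samples are independent and lie in $[0,1]$, and those of $w$ are identically distributed with mean $\mu_w$. Let $s^*$ be a best node, $\mu^*$ its mean, and $\Delta_v=\mu^*-\mu_v$. The pathwise and expected regrets are
$$\hat{\mathcal R}(T)=\sum_{t\le T}\Delta_{s_t},\qquad \mathcal R(T)=\mathbb E\,\hat{\mathcal R}(T).$$
We write $n_w$ and $\hat\mu_w$ for the current number and average of the observations of $w$, and $\hat\mu_{w,k}$ for the average of its first $k$ samples.

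An instance is *regular* if $s^*$ is unique and all means lie in $(0,1)$. Let $\mathrm{kl}$ be the Bernoulli divergence. For a regular instance put $r_w=1/\mathrm{kl}(\mu_w,\mu^*)$ and
$$C^*=\min\Big\{\sum_v\Delta_vz_v:\ z\ge0,\ \ \sum_vp_{vw}z_v\ge r_w\text{ for all }w\ne s^*\Big\}.\tag{1}$$

Suppose a policy has regret $T^{o(1)}$ on every regular Bernoulli instance. The usual change of measure shows that it observes each $w\ne s^*$ at least $(r_w-o(1))\log T$ times in expectation. Hence $\liminf\mathcal R(T)/\log T\ge C^*$ on those instances (see Li et al. 2020, Theorem 1). This holds even if the policy knows $T$ and all $p_{vw}$ and moves freely.

For worst-case bounds, let $G_p$ join $v$ and $w$ when $\min(p_{vw},p_{wv})\ge p$, and let $\alpha(\cdot)$ denote the independence number. In the spirit of Kocák, Neu, and Valko (2016) and Esposito et al. (2022), define
$$\alpha^*=\min_{0<p\le1}\alpha(G_p)/p .$$
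Always $\alpha^*\le N$. If $G_r$ is undirected with smallest positive probability $p_*$, then also $\alpha^*\le\alpha(G_r)/p_*$.

## 3 Methods

All proofs are in the Appendix.

**What traps Local UCB.** Local UCB moves to the node of $\mathcal N_{s_{t-1}}$ with the largest index
$$I_v(t)=\hat\mu_v+\sqrt{\log t/n_v}.\tag{2}$$
The index uses all observations made before round $t$, and is infinite if $n_v=0$. Ties are broken in a fixed order.

**Theorem 3.1**

*(a) Suppose $G_c$ has a connected dominating set of unwatched nodes. Then on every instance, almost surely,*
$$\limsup_{T\to\infty}\hat{\mathcal R}(T)/\log T\le\sum_{v:\Delta_v>0}1/\Delta_v .$$

*(b) Suppose some node watches every node of a set whose removal disconnects $G_c$. Then on some regular Bernoulli instance, $\limsup\hat{\mathcal R}(T)/T\ge1/10$ with positive probability. This remains true if $\log t$ in (2) is replaced by any positive $f(t)=o(t)$.*

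In a tree with $N\ge3$, the internal nodes form a connected dominating set and each is a cut vertex. So exactly one of the two cases applies, and one feedback edge of arbitrarily small probability can turn logarithmic regret into linear regret. Part (a) concerns sample paths and does not bound the expectation.

**Climbing on heights.** The theorem suggests that a node should lose its attraction only when it is visited, and then only slowly. We give each node a *height* $H_v$, which is the score the agent demands there.

> **Algorithm 1: Climb** (one epoch)
>
> **Input:** number of steps, batch length, decrement $\delta$, scoring rule
>
> **for** each step **do**
> 1. Choose a node $v$ of largest height in the current neighborhood.
> 2. Play $v$ for one batch, updating $n_w$ and $\hat\mu_w$ after each observation.
> 3. If the score is at least $H_v$, the step *passes*. Otherwise it *fails*, and $H_v\leftarrow H_v-\delta$.

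Whatever the scores are, this rule cannot dig a deep valley.

**Lemma 3.1** *Suppose all heights are at least $x$ when an epoch begins. If at some moment of the epoch one node still has height at least $x$, then at that moment all heights are at least $x-N(N-1)\delta$.*

**Pricing observations.** Let $u(m,y)=\max\{q\in[m,1]:\mathrm{kl}(m,q)\le y\}$, with $u(m,\infty)=1$. Given a confidence level $f$, put $U_w=u(\hat\mu_w,f/n_w)$. An observation of $w$ made while playing $v$ has *price* $K(U_w-H_v)_+$, computed just after the observation is recorded. A batch of $B$ rounds at $v$ receives the score
$$\hat\mu_v+\frac1B\,\big(\text{total price of the observations in the batch}\big).\tag{3}$$
A poor node thus keeps its height as long as it shows the agent enough promising nodes. Only realized observations enter (3), so no $p_{vw}$ is needed.

We raise $f$ in small increments. Intuitively, starting at $f=\log T$ would buy information in the manner of greedy set cover. With small increments, the prices at the end of each epoch are nearly feasible for the dual of (1), and they control the cost of the next epoch.

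> **Algorithm 2: PriceClimb**
>
> **Input:** initial node, number of nodes $N$, horizon $T\ge3$
>
> Set $L=\log T$, $K=\lceil L^{1/10}\rceil$, $B=K^5$, $T_1=(2K^2+1)\lceil L^2\rceil B$, $\Lambda=\log(2NT_1T)$ and $L'=\log(2NT)$.
>
> *Pricing stage.* **for** $j=0,1,\dots,2K^2$ **do**
> 1. Set all heights to $2$ and set $f=f_j:=jL/K^2$.
> 2. Run Climb for $\lceil L^2\rceil$ steps of $B$ rounds, with decrement $K^{-2}$ and score (3).
> 3. After each of these steps, say at $v$, check whether
> $$\hat\mu_v-\sqrt{\Lambda/(2n_v)}>u(\hat\mu_w,\Lambda/n_w)\quad\text{for all }w\ne v.$$
> If so, *commit*: stay at $v$ until round $T$.
>
> *Fallback stage.* Discard all observations and set all heights to $4$. Write $\epsilon_j=2^{-j}$.
>
> **for** $j=0,1,\dots$ **do**
> 1. Run Climb for $\ell_j=10N^4+\lceil4NL'\rceil4^j+1$ steps of one round, with decrement $\epsilon_j/N^3$ and score $\hat\mu_v+\sqrt{L'/n_v}$.
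> 2. Add $5\epsilon_{j+1}$ to all heights.

The algorithm stores $(n_w,\hat\mu_w,H_w)$ for each node and $\mathcal O(1)$ further numbers. Its pricing stage lasts at most $T_1=\mathcal O(\log^3T)$ rounds.

**Lemma 3.2** *Fix a regular instance and $\varepsilon\in(0,1)$. For large $T$, with probability $1-\mathcal O(T_1e^{-2K})$, the agent commits, and its regret until then is at most $(1+\varepsilon)C^*L+o(L)$.*

**Lemma 3.3** *From any starting node, the fallback stage has expected regret $\mathcal O(\sqrt{\alpha^*TL'}+N^4L')$, with an absolute constant. On a fixed instance its expected regret is $\mathcal O(\log T)$.*

**Theorem 3.2** *For every constraint graph and all feedback probabilities, Algorithm 2 has both of the following guarantees.*

*(a) On every regular instance, $\displaystyle\limsup_{T\to\infty}\mathcal R(T)/\log T\le C^*$.*

*(b) On every instance and for every $T\ge3$, with an absolute constant,*
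$$\mathcal R(T)=\mathcal O\Big(\sqrt{\alpha^*T\log(NT)}+N^4\log(NT)\Big).$$

For Bernoulli rewards, (a) meets the lower bound exactly, whether or not (1) has a unique solution. Thus a map, knowledge of the feedback probabilities and even free movement are together worth only $o(\log T)$.

The leading term in (b) improves the term $\sqrt{\alpha(G_r)T/p_*}\,\log T$ in Theorem 3.1 of Gong and Zhang (2025). For deterministic undirected feedback and large $T$, it is within $\mathcal O(\sqrt{\log T})$ of the lower bound $\Omega(\sqrt{\alpha(G_r)T})$ of Mannor and Shamir (2011). Our additive term can be larger than theirs, and we assume $p_{vv}=1$ and a known horizon.

The proof uses $G_c$ only through Lemma 3.1, which never requires reversing a move. Theorem 3.2 therefore also holds on every strongly connected *directed* constraint graph with self-loops.

## 4 Examples

The constants in Algorithm 2 were chosen for the proof, and our bound in Theorem 3.2(a) converges slowly. We report no simulations and give two analytic examples instead. In both, feedback is symmetric and $r=1/\mathrm{kl}(\mu^*-\Delta,\mu^*)$.

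**A line with star feedback.** This pair of graphs is one of the test cases of Gong and Zhang (2025), and Theorem 3.1(b) applies to it. Let the star edges have probability one, let $s^*$ be a leaf of the star, and let all other gaps be $\Delta$. Then $C^*=\Delta r\le1/(2\Delta)$ for every $N\ge3$, attained by exploring at the center. The coefficient of $\log T$ in their clique-partition bound is of order $N/\Delta$.

**Two viewpoints.** Let one hub have gap $1/2$ and see everything. Let a second hub have a small gap $\Delta$ and see each non-hub with probability $1/2$. The non-hubs, at least two in number, do not see each other and have gap $\Delta$, except for $s^*$. The LP of Gong and Zhang (2025) minimizes the number of plays and selects the first hub, where exploration costs $r/2$ per unit of $\log T$. PriceClimb pays at most $C^*\le2\Delta r$ without being told of either hub.

## References

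Buccapatnam, S.; Eryilmaz, A.; and Shroff, N. B. 2014. Stochastic bandits with side observations on networks. *SIGMETRICS*.

Buchbinder, N.; and Naor, J. 2009. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*.

Chakraborty, S.; Rege, A. K.; Monteleoni, C.; and Chen, L. 2026. Learning from local walks on dynamic graphs with bandit feedback. arXiv:2607.10571.

Degenne, R.; Shao, H.; and Koolen, W. M. 2020. Structure adaptive algorithms for stochastic bandits. *ICML*.

Dong, K.; and Ma, T. 2023. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.

Esposito, E.; Fusco, F.; van der Hoeven, D.; and Cesa-Bianchi, N. 2022. Learning on the edge: Online learning with stochastic feedback graphs. arXiv:2210.04229.

Garivier, A.; and Cappé, O. 2011. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.

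Gong, X.; and Zhang, J. 2025. Efficient graph bandit learning with side-observations and switching constraints. *AAAI*.

Kocák, T.; Neu, G.; and Valko, M. 2016. Online learning with noisy side observations. *AISTATS*.

Koenig, S. 2010. Open problem: Analyzing ant robot coverage. *COLT*.

Lattimore, T.; and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Li, S.; Chen, W.; Wen, Z.; and Leung, K.-S. 2020. Stochastic online learning with probabilistic graph feedback. *AAAI*.

Lykouris, T.; Tardos, É.; and Wali, D. 2020. Feedback graph regret bounds for Thompson Sampling and UCB. *ALT*.

Mannor, S.; and Shamir, O. 2011. From bandits to experts: On the value of side-observations. *NeurIPS*.

Marinov, T. V.; Mohri, M.; and Zimmert, J. 2022. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. arXiv:2206.10022.

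Wu, Y.; György, A.; and Szepesvári, C. 2015. Online learning with Gaussian payoffs and side observations. *NeurIPS*.

Zhang, T.; Johansson, K.; and Li, N. 2022. Multi-armed bandit learning on a graph. arXiv:2209.09419.

## Appendix

### A Proof of Theorem 3.1

**Part (a).** Work on the almost sure event that $\hat\mu_{v,k}\to\mu_v$ for all $v$. Implied constants may depend on the sample path. Every node satisfies $\liminf I_v(t)\ge\mu_v$, whether or not its count stays bounded.

Write $n_v(t)$ for the count before round $t$, and $\bar I=\min(I,1)$. Once $v$ has been observed, $n_v(t)I_v(t)$ is a sum of rewards plus $\sqrt{n_v(t)\log t}$, so it is nondecreasing. Hence, for $t_1\le t_2$ with $n_v(t_2)\ge1$,
$$\bar I_v(t_2)\ge\bar I_v(t_1)\,n_v(t_1)/n_v(t_2).\tag{4}$$

*Indices drop rarely.* Call $[t_1,t_2]$ a $\theta$-drop of $v$ if $\bar I_v(t_1)-\bar I_v(t_2)\ge\theta$. By (4), this forces $n_v(t_1)\le(1-\theta)n_v(t_2)$.

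Choose $k_0$ with $|\hat\mu_{v,k}-\mu_v|\le\theta/4$ for all $k\ge k_0$. A drop inside $[1,t]$ must have $n_v(t_1)<\max(k_0,16\theta^{-2}\log t)$. Otherwise $\bar I_v(t_1)\le\mu_v+\theta/2$ and $\bar I_v(t_2)\ge\mu_v-\theta/4$. So for fixed $\theta$, the interval $[1,t]$ contains only $\mathcal O(\log\log t)$ drops with disjoint interiors, over all nodes.

*High indices propagate.* Let $v$ be unwatched, with a neighbor $v'$ satisfying $\liminf I_{v'}(t)\ge\mu^*$. We show that $\liminf I_v(t)\ge\mu^*$. Fix $\varepsilon>0$ and choose $t_0$ with $I_{v'}(t)\ge\mu^*-\varepsilon$ for $t\ge t_0$. Call a round $i\ge t_0$ *low* if $s_i=v$ and $I_v(i+1)<\mu^*-2\varepsilon$.

Let $i<i'$ be consecutive low rounds. Put $a_1=i+1$. Given $a_k\le i'$, let $v_k=s_{a_k}$, and let $a_{k+1}-1$ be the last round up to $i'$ spent at $v_k$. The nodes $v_k$ are distinct, so $a_{m+1}=i'+1$ for some $m\le N$, and $v_m=v$.

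Since $v'$ is available in round $a_1$, we have $\bar I_{v_1}(a_1)\ge\mu^*-\varepsilon$. Since staying is allowed, $\bar I_{v_{k+1}}(a_{k+1})\ge\bar I_{v_k}(a_{k+1})$ for $k<m$. Therefore
$$\sum_{k=1}^m\big[\bar I_{v_k}(a_k)-\bar I_{v_k}(a_{k+1})\big]\ge\bar I_{v_1}(a_1)-\bar I_v(i'+1)>\varepsilon .$$
Thus $[i+1,i'+1]$ contains an $(\varepsilon/N)$-drop, and only $\mathcal O(\log\log t)$ rounds before $t$ are low.

If $n_v(t)\le\log t$, then $I_v(t)\ge1$. Otherwise, recall that $v$ is observed only when visited. For large $t$ there is then a last visit $i\in[t_0,t)$ that is not low, and $n_v(i+1)\ge n_v(t)-\mathcal O(\log\log t)$. By (4), $I_v(t)\ge\mu^*-2\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, the claim follows.

*Conclusion.* Starting from $s^*$, the claim spreads to the whole connected dominating set. A node of that set is available in every round, so $\liminf I_{s_t}(t)\ge\mu^*$. If a suboptimal $v$ is visited infinitely often, then $\sqrt{\log t/n_v(t)}\ge\Delta_v-o(1)$ at its visits. It is therefore visited at most $(1+o(1))\Delta_v^{-2}\log T$ times by round $T$.

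**Part (b).** Let $a$ watch the separating set $W$. Take Bernoulli means $3/5$ at $a$, $1/5$ on $W$ and $2/5$ elsewhere. If the conclusion holds for this instance, we are done.

Otherwise, almost surely, at least half of the first $t$ rounds are spent at $a$ for all large $t$. Every $w\in W$ then has $\liminf n_w(t)/t>0$, so $I_w(t)\to1/5$. Every node outside $W$ that is visited infinitely often has $\liminf I_v(t)\ge2/5$. So the agent eventually never steps into $W$ from outside, because staying is better. It is eventually confined to the component $A$ of $G_c-W$ that contains $a$.

Choose $t_0$ such that the event $E=\{s_t\in A\text{ for all }t\ge t_0\}$ has positive probability, and choose $b\notin A\cup W$. The index of $b$ is never consulted from $A$. Hence $E$ depends on the samples of $b$ only through the first $t_0$.

Now raise $\mu_b$ to $4/5$. The law of those $t_0$ samples is replaced by an equivalent law, so $E$ still has positive probability. On $E$ the regret is at least $(T-t_0)/5$. ∎

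### B Proof of Lemma 3.1

Let $v'$ be the node whose height is still at least $x$, and consider the steps up to the given moment. Heights only decrease, so $H_{v'}\ge x$ throughout. Call a step *low* if the chosen node has height below $x$ when chosen.

The first step is not low. Suppose a step that is not low is followed by a low one. Since staying was allowed, the node chosen in the former step has just crossed below $x$. This happens at most once per node and never to $v'$. So the low steps form at most $N-1$ runs of consecutive steps.

Let $v$ be any node with $v'\in\mathcal N_v$. A step at $v$ cannot be followed by a low step, so each run contains at most one step at $v$. The other steps at $v$ leave $H_v\ge x-\delta$. Hence $H_v\ge x-N\delta$.

Repeat the argument with $(v,x-N\delta)$ in place of $(v',x)$. Every node reaches $v'$ in at most $N-1$ moves, which gives the bound. ∎

### C Proof of Lemma 3.2

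We analyze the pricing stage with commitment disabled. This run agrees with the real one until the agent commits. Implied constants depend only on the instance, and $T$ is large. Put $\eta=K^{-2}$, which is also the decrement.

Let $E$ be the event that

- $|\hat\mu_{w,k}-\mu_w|\le\eta$ for all $w$ and all $B\le k\le T_1$; and
- in every step, say at $v$, each $w$ is observed at least $(p_{vw}-\eta)B$ times.

As $B\eta^2=K$, Hoeffding's inequality gives $\Pr(E^c)=\mathcal O(T_1e^{-2K})$. We work on $E$.

**Step 1: heights settle at $\mu^*$.** The score at $s^*$ is at least $\mu^*-\eta$, so $H_{s^*}\ge\mu^*-2\eta$ always. By Lemma 3.1,
$$H_v\ge\mu^*-\mathcal O(\eta)\quad\text{for all }v\text{ at all times.}\tag{5}$$
In particular heights stay positive, so each node fails at most $2K^2$ times per epoch. All failing steps together cost $\mathcal O(K^2\cdot K^2\cdot B)=\mathcal O(K^9)=o(L)$.

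Call $v$ *saturated* once $\lceil L\rceil$ steps have been taken there. Every $w$ with $p_{vw}>0$ then has $n_w\ge p_{vw}BL/2$. Pinsker's inequality and $f\le2L$ give
$$U_w\le\hat\mu_w+\sqrt{2/(p_{vw}B)}\le\mu^*+2\eta .$$
By (5), all prices at a saturated node are $\mathcal O(K\eta)=\mathcal O(1/K)$. Steps at saturated suboptimal nodes therefore fail. So all but $\mathcal O(L)$ of the $\lceil L^2\rceil$ steps of each epoch are at $s^*$.

When $s^*$ is saturated and $H_{s^*}>\mu^*+2\eta$, all prices there vanish and the step fails. So each epoch ends with $H_{s^*}\le\mu^*+2\eta$. By Lemma 3.1, it ends with all heights below $\mu^*+(N^2+2)\eta$. Consequently, *in every epoch, every node has a last failing step, taken at height at most $\mu^*+\mathcal O(\eta)$.*

In epoch $0$, no step at a suboptimal node passes. A step at height above $1$ always fails. At a step of height at most $1$, Lemma 3.1 shows that no node still has height $2$, so all counts are at least $B$. Since $f_0=0$, we get $U_w=\hat\mu_w\le\mu^*+\eta$, and all prices are $\mathcal O(1/K)$.

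From epoch $1$ on, all counts are at least $B$ and $s^*$ is saturated. Every observation of $s^*$ then has price $\mathcal O(1/K)$.

**Step 2: idealized prices.** For $w\ne s^*$ and $r>0$ define
$$\psi_w(r)=K\big(u(\mu_w,1/r)-\mu^*\big)_+ .$$
This function is continuous, nonincreasing, at most $K$, and zero for $r\ge r_w$.

Since $\mathrm{kl}$ is jointly convex, $u$ is jointly concave, with values in $[0,1]$. This has two consequences. First, $u(\cdot,y)$ is Lipschitz near $\mu_w$, uniformly in $y$, so $U_w=u(\mu_w,f_j/n_w)+\mathcal O(\eta)$ in epochs $j\ge1$. In these epochs, the price of an observation of $w$ is therefore

- at most $\psi_w(n_w/f_j)+\mathcal O(1/K)$ in every step, by (5); and
- at least $\psi_w(n_w/f_j)-\mathcal O(1/K)$ in a last failing step.

Second, $u(m,(1+1/j)y)\le(1+1/j)\,u(m,y)\le u(m,y)+1/j$. Hence, for $x>0$ and $j\ge1$,
$$\psi_w(x/f_{j+1})\le\psi_w(x/f_j)+K/j.\tag{6}$$

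**Step 3: final prices are nearly dual feasible.** Let $n_w^j$ be the count at the end of epoch $j$. For $j\ge1$ put $\pi_w^j=\psi_w(n^j_w/f_j)$.

Consider the last failing step at $v$ in epoch $j$. Each $w\ne s^*$ is observed at least $(p_{vw}-\eta)B$ times, at prices of at least $\pi^j_w-\mathcal O(1/K)$. The score is nevertheless below $\mu^*+\mathcal O(\eta)$. Since $\eta\pi^j_w\le1/K$, we obtain
$$\sum_{w\ne s^*}p_{vw}\pi_w^j\le\Delta_v+\mathcal O(1/K)\quad\text{for every }v\in V.\tag{7}$$
Fix an optimal solution $z^*$ of (1). Multiplying (7) by $z_v^*$ and summing over $v$ gives
$$\sum_{w\ne s^*}r_w\pi_w^j\le C^*+\mathcal O(1/K).\tag{8}$$

**Step 4: prices pay for the regret.** Consider a passing step at $v\ne s^*$ in epoch $j\ge1$. By (5) and Step 2,
$$B\big(\Delta_v-\mathcal O(1/K)\big)\le\sum\psi_w(n_w/f_j),$$
where the sum runs over the observations of suboptimal nodes in that step. So the passing steps of epochs $1,\dots,J$ cost at most $(1+o(1))\sum_{w\ne s^*}Z_w$, where
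$$Z_w=\sum_{j=1}^J\ \sum_{n_w^{j-1}<k\le n_w^j}\psi_w(k/f_j).$$

Fix $w$ and define the potential
$$\Phi(x,f)=\int_x^\infty\psi_w(\xi/f)\,d\xi=f\int_{x/f}^\infty\psi_w .$$
With $r=x/f$, we have
$$\partial_f\Phi=\int_r^\infty\psi_w+r\psi_w(r)\le r_w\psi_w(r).$$
Indeed, both sides vanish if $r\ge r_w$, and otherwise the integral is at most $(r_w-r)\psi_w(r)$.

Now compare sums with integrals, regroup the terms, and use $f_{j+1}-f_j=f_1$ and (6):
$$\begin{aligned}
Z_w&\le\sum_{j=1}^J\big[\Phi(n_w^{j-1},f_j)-\Phi(n_w^j,f_j)\big]\\
&\le\Phi(n_w^0,f_1)+\sum_{j=1}^{J-1}\big[\Phi(n_w^j,f_{j+1})-\Phi(n_w^j,f_j)\big]\\
&\le f_1r_wK+f_1r_w\sum_{j=1}^{J-1}\big(\pi_w^j+K/j\big).
\end{aligned}$$
Sum over $w$ and apply (8), with $f_1=L/K^2$ and $J\le2K^2$. This gives
$$\sum_{w\ne s^*}Z_w\le C^*f_J+\mathcal O\big(L(\log K)/K\big).$$
Together with Step 1, the regret through epoch $J$ is at most $C^*f_J+o(L)$.

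**Step 5: the agent commits in time.** Take $J=\lceil(1+\varepsilon)K^2\rceil+1$, which is at most $2K^2$ for large $T$. Inequality (7) with $v=w$ and $p_{ww}=1$ gives $\pi_w^{J-1}\le2$. Therefore
$$n_w^{J-1}\ge\frac{f_{J-1}}{\mathrm{kl}(\mu_w,\mu^*+2/K)}\ge(1+\varepsilon-o(1))\,r_wL .$$
Since $\Lambda=(1+o(1))L$, there is a constant $c>0$, depending on $\varepsilon$, such that $u(\hat\mu_w,\Lambda/n_w)\le\mu^*-c$ for all $w\ne s^*$ throughout epoch $J$.

As $s^*$ is saturated, $\hat\mu_{s^*}-\sqrt{\Lambda/(2n_{s^*})}=\mu^*-o(1)$. The agent therefore commits no later than its first step at $s^*$ in epoch $J$. Finally, $f_J=(1+\varepsilon+o(1))L$. ∎

### D Proof of Lemma 3.3

With probability at least $1-1/T$, we have $|\hat\mu_{v,k}-\mu_v|\le\sqrt{L'/k}$ for all $v$ and $k\le T$. Assume this. The score at $v$ then lies in $[\mu_v,\ \mu_v+2\sqrt{L'/n_v}]$.

**Heights.** We show by induction that epoch $j$ begins with all heights in $[\mu^*+3\epsilon_j,\ \mu^*+9\epsilon_j]$. This is true for $j=0$.

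In epoch $j$, the node $s^*$ fails only at heights above $\mu^*$, so $H_{s^*}\ge\mu^*-\epsilon_j/N^3$. By Lemma 3.1, all heights stay at least $\mu^*-\epsilon_j/N$. Hence the epoch has at most $10N^4$ failing steps.

A step that passes at height above $\mu^*+\epsilon_j$ has $n_v<4L'4^j$, so there are at most $4NL'4^j$ such steps. By the choice of $\ell_j$, a completed epoch contains a step at height at most $\mu^*+\epsilon_j$. By Lemma 3.1, it ends with all heights below $\mu^*+2\epsilon_j$.

The final heights thus lie in $[\mu^*-2\epsilon_{j+1},\ \mu^*+4\epsilon_{j+1}]$. Adding $5\epsilon_{j+1}$ completes the induction.

There are $\mathcal O(\log T)$ epochs, so failing steps cost $\mathcal O(N^4L')$. A passing step at $v$ in epoch $j$ satisfies
$$\Delta_v\le\min\big(1,\,2\sqrt{L'/n_v}\big)+\epsilon_j/N.\tag{9}$$

**Fixed instance.** The epochs in which $\epsilon_j$ exceeds the smallest positive gap have total length $\mathcal O(L')$. In later epochs, (9) forces $n_v\le16L'/\Delta_v^2$ at every passing step at a suboptimal $v$. So the regret is $\mathcal O(\log T)$.

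**Worst case.** Let $J$ be the last epoch begun. Either $J=0$ or $NL'4^J\le\ell_{J-1}\le T$. The last term of (9) therefore sums to at most
$$\sum_{j\le J}\ell_j\epsilon_j/N=\mathcal O(N^3+L'2^J)=\mathcal O\big(N^3+L'+\sqrt{TL'}\big).$$

For the first term, fix $p$ attaining $\alpha^*$. Let $m_t$ count the rounds of this stage, up to and including $t$, spent at $s_t$ or at its neighbors in $G_p$.

For a fixed node $v$, each round in its closed $G_p$-neighborhood reveals $v$ with conditional probability at least $p$. So the first $m$ such rounds yield fewer than $pm/2$ observations with probability at most $e^{-pm/8}$. Take a union bound over $v$ and $m$. With probability at least $1-1/T$, we have $n_{s_t}\ge pm_t/2$ whenever $m_t\ge16L'/p$. On this event, the first term of (9) is at most $4\sqrt{L'/(pm_t)}$ in every round.

Say that two rounds conflict if their nodes are equal or adjacent in $G_p$. A round with $m_t\le k$ conflicts with at most $k-1$ earlier rounds. Greedy coloring splits all such rounds into $k$ classes without conflicts, each of size at most $\alpha(G_p)$.

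Hence the $i$th smallest $m_t$ is at least $i/\alpha(G_p)$, and $\sum_tm_t^{-1/2}\le2\sqrt{\alpha(G_p)T}$. The first term of (9) sums to at most $8\sqrt{\alpha^*TL'}$. The two exceptional events add at most $2$ to the expected regret. ∎

### E Proof of Theorem 3.2

By the Chernoff bound for variables in $[0,1]$, we have $k\,\mathrm{kl}(\hat\mu_{w,k},\mu_w)\le\Lambda$ for all $w$ and $k\le T_1$, except with probability at most $2NT_1e^{-\Lambda}=1/T$. On this event, committing at $v$ implies $\mu_v>\mu_w$ for all $w\ne v$. So the rounds after commitment contribute at most $1$ to the expected regret.

Part (b) follows from Lemma 3.3, since the pricing stage costs at most $T_1=\mathcal O(\log^3T)=\mathcal O(\sqrt T)$.

For part (a), the fallback stage is reached only outside the event of Lemma 3.2, and it uses fresh samples. Lemmas 3.2 and 3.3 give
$$\mathcal R(T)\le1+(1+\varepsilon)C^*L+o(L)+\mathcal O(T_1e^{-2K})\,\big(T_1+\mathcal O(L)\big).$$
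The last term tends to zero, because $K\ge L^{1/10}$ and $T_1=\mathcal O(L^3)$. Divide by $L$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎
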